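# Dual Decomposition Can Require Polynomially More Iterations than Primal Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many iterations a multi-agent system needs to solve a convex problem in $\mathbb R^n$ when every agent solves one priced subproblem per iteration. For $1$-Lipschitz objectives on the unit ball, at most $n$ agents and accuracy $n^{-3}$, a primal algorithm needs $O(n\log n)$ iterations. We prove that, in the worst case, every randomized dual algorithm needs $\Omega(n^{4/3})$ iterations, and every deterministic one needs $\Omega(n^{5/3}/\log^{4/3}n)$. Both bounds allow a central coordinator with unlimited computation. We also give a dual algorithm for minimization over the unit ball when the responses have norm at most $\rho$. It reaches accuracy $\varepsilon\ge n^{-3/2}$ in $O(n\varepsilon^{-2/3}\log^2(\rho/\varepsilon))$ iterations, for any number of agents. For $\rho=\sqrt n$, this is optimal among deterministic algorithms up to logarithms, down to $\varepsilon\approx 1/n$ for the largest objective and $\varepsilon\approx n^{-3/4}$ for the mean objective.

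**Keywords:** Distributed multi-agent systems, Dual decomposition, Oracle complexity, Lower bounds

## 1. INTRODUCTION

Agents with private convex objectives can be coordinated in two ways. In primal decomposition, an agent is given a decision and reports a subgradient, e.g., Nedić and Ozdaglar (2009). In dual decomposition, it is given a price and reports its preferred decision, e.g., Dantzig and Wolfe (1960). Terelius et al. (2011) developed a decentralized dual algorithm and compared it with a primal one in simulations, where each won on some networks. This raises the question of whether either kind of coordination is inherently faster.

For high accuracy, the known bounds leave this open. Write $\tilde O$ for a bound up to logarithms. Cutting planes solve the primal problem in $\tilde O(n)$ iterations. With prices, they take $\tilde O(Nn)$ iterations on the dual problem of $N$ agents, or $\tilde O(n^2)$ if each primal query is simulated as in Lee et al. (2015). Dong et al. (2022) showed that $\tilde O(Nn)$ queries *in total* suffice for such decomposable problems, but they make the queries one at a time. Since the agents can work in parallel, $\tilde O(n)$ dual iterations might be expected. The lower bounds of Arjevani and Shamir (2015), Woodworth and Srebro (2016) and Scaman et al. (2018) do not exclude this, because their dimension exceeds the number of iterations.

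We show that dual coordination is polynomially slower in the worst case (Corollary 10). To our knowledge, these are the first bounds for dual algorithms that exceed $n$ by a polynomial factor at polynomial accuracy. The deterministic bound also shows that a new algorithm, with $\tilde O(n\varepsilon^{-2/3})$ iterations, is nearly optimal over a range of accuracies (Corollary 7). For comparison, a method with $O(1/\varepsilon)$ proximal steps, such as the primal-dual method of Lan et al. (2020), uses $\tilde O(n/\varepsilon)$ iterations if those steps are solved by cutting planes.

Several ingredients are borrowed. The algorithm combines level projections (Lemaréchal et al., 1995) with optimistic exponential weights (Rakhlin and Sridharan, 2013). Low-regret cutting planes were studied by Gollapudi et al. (2021) and Gupta et al. (2026), and the exponent $2/3$ also occurs for ball oracles (Carmon et al., 2020). The lower bounds use chains of hidden directions (Nemirovski, 1994; Woodworth and Srebro, 2016), shielding (Bubeck et al., 2019), hidden signs (Garg et al., 2021) and polynomial designs (Nisan and Wigderson, 1994). The main new device makes each link of a long chain cost $\Omega(n)$ iterations, and spreads the link over many agents so that the resulting errors average out.

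Section 2 defines the problem and the class of dual algorithms. Sections 3 and 4 present and analyze the algorithm, and Section 5 counts its communication. Section 6 proves the lower bounds and compares them with a primal algorithm.

## 2. PROBLEM FORMULATION

Let $B$ be the Euclidean unit ball in $\mathbb R^n$, and let $\rho\ge1$. We consider two kinds of agents.

*Private objectives.* Agent $i$ has a convex, $1$-Lipschitz function $f^i$ on $\rho B$. Its subproblem at the price $\lambda\in\mathbb R^n$ is
$$\phi^i(\lambda):=\max_{x\in\rho B}\ \langle\lambda,x\rangle-f^i(x).$$
Up to sign and notation, this is the subproblem of Terelius et al. (2011).

*Private constraints.* Agent $i$ has a non-empty compact convex set $X^i\subseteq\rho B$, and
$$\phi^i(\lambda):=\max_{x\in X^i}\ \langle\lambda,x\rangle,\qquad f^i(x):=\operatorname{dist}(x,X^i).$$

In both cases, the agent responds to $\lambda$ with the value $\phi^i(\lambda)$ and some maximizer. The maximizer is a subgradient of $\phi^i$ of norm at most $\rho$, and
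$$f^i(x)=\max_{\lambda\in B}\ \langle\lambda,x\rangle-\phi^i(\lambda),\qquad x\in B. \tag{1}$$

Let $\Psi:\mathbb R^N\to\mathbb R$ be either the mean or the maximum. The problem is
$$F^*:=\min_{x\in B}F(x),\qquad F(x):=\Psi\big(f^1(x),\dots,f^N(x)\big). \tag{2}$$
A point $\hat x\in B$ has *accuracy* $\varepsilon$ if $F(\hat x)\le F^*+\varepsilon$.

In each iteration, a *dual algorithm* gives every agent one price and receives all the responses. The prices may depend arbitrarily on earlier responses, and they need not sum to zero. The algorithm finally outputs a point $\hat x$. We count only iterations.

*Remark 1.* The class includes dual subgradient, bundle and column generation methods. A network or a communication delay only restricts the information available, so the lower bounds hold on every network.

## 3. DUAL OPTIMIZATION ALGORITHM

Fix $\varepsilon\le1/2$, and define
$$h=\frac{\varepsilon^{1/3}}{140},\qquad \eta=\frac1{35h},\qquad \gamma=\frac{\varepsilon}{8\rho+12},\qquad \Gamma=(2n+2)\log\frac1\gamma,$$
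$$K=\lceil\Gamma\varepsilon^{-2/3}\rceil,\qquad M=\Big\lceil 3n\log\frac{2\rho+2}{h}\Big\rceil .$$

We describe one agent and drop its index. For $w=(\lambda,\tau)\in B\times\mathbb R$, let
$$g_z(w):=\langle\lambda,z\rangle-\tau,\qquad \ell_\lambda(z):=\langle\lambda,z\rangle-\phi(\lambda).$$
By (1), $\ell_\lambda\le f$ on $B$.

The agent first queries $\lambda=0$. It then maintains a convex set $P$, initially
$$P_0=B\times[\phi(0)-\rho,\ \phi(0)+\rho+1].$$
After each response $x$ to a price $\lambda'$, it intersects $P$ with the cut $\tau\ge\phi(\lambda')+\langle x,\lambda-\lambda'\rangle$. If the points $z_1,\dots,z_k$ have been accepted, its weight function is
$$W(w)=\exp\Big(-\frac n2\|\lambda\|^2+\eta\sum_{j=1}^k g_{z_j}(w)\Big).$$

A *run at level $v$* starts with the center $c=0$ and no accepted points.

1. **Evaluation.** Each agent performs $M$ steps of the center-of-gravity method to minimize $\phi(\lambda)-\langle\lambda,c\rangle$ over $B$. Let $\lambda^c$ be its best query.

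2. **Report.** Each agent computes the mean $\bar w=(\bar\lambda,\bar\tau)$ of the distribution $Q$ on $P$ with density proportional to $We^{\eta g_c}$, and queries $\bar\lambda$. It reports the affine function
$$m=\begin{cases}\ell_{\bar\lambda}&\text{if }\ell_{\bar\lambda}(c)\ge\ell_{\lambda^c}(c)-2h,\\ \ell_{\lambda^c}&\text{otherwise.}\end{cases}$$

3. **Coordination.** Let $z$ be the projection of $c$ onto $\{x\in B:\Psi(m^1(x),\dots,m^N(x))\le v\}$. If $\|z-c\|>h$, move $c$ to $z$ and go to Step 1. Otherwise, accept $z$ and go to Step 2.

The run *fails* if the set in Step 3 is empty, or if the center moves more than $h^{-2}$ times. It *succeeds* when $K$ points have been accepted, and then returns their average $\bar z$. The level $v$ is chosen by bisection.

## 4. CONVERGENCE ANALYSIS

We use three standard facts.

- **(F1)** For a log-concave distribution, a closed halfspace that does not contain the mean has probability at most $1-1/e$ (Lovász and Vempala, 2007).
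- **(F2)** If the density of $(\lambda,\tau)$ is $e^{-n\|\lambda\|^2/2}$ times a compactly supported log-concave function, then $\mathbb E e^{\langle a,\lambda-\mathbb E\lambda\rangle}\le e^{\|a\|^2/(2n)}$. This is the variance inequality of Brascamp and Lieb (1976), applied to the exponential tilts of the marginal of $\lambda$.
- **(F3)** If a convex function varies by at most $V$ on $B$, then the best of $M$ center-of-gravity queries is within $V(1-1/e)^{M/n}$ of its minimum (Bubeck, 2015, Section 2.1).

**Lemma 1.** *After Step 1, $g_c(w)\le\ell_{\lambda^c}(c)+h$ for all $w\in P$.*

**Proof.** Let $\hat\phi$ be the maximum of the cuts obtained in this step. It is convex and $\rho$-Lipschitz, and it is consistent with all responses in the step. Hence (F3) applies to $\hat\phi(\lambda)-\langle\lambda,c\rangle$ with $V=2\rho+2$, and gives $\langle\lambda,c\rangle-\hat\phi(\lambda)\le\ell_{\lambda^c}(c)+h$ on $B$. On $P$, we have $\tau\ge\hat\phi(\lambda)$. □

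The next lemma follows the potential $Z:=\int_PW$. Cuts can only decrease it.

**Lemma 2.** *An execution of Steps 2 and 3 that accepts $z$ increases $\log Z$ by at most $\eta\,m(z)+1/n$.*

**Proof.** Let $H$ be the new cut, and let $Q_0$ be the distribution proportional to $W$ on $P$ before Step 2. The increase is
$$\log\mathbb E_{Q_0}e^{\eta g_c}+\log\mathbb E_Q\big[\mathbf 1_He^{\eta\langle\lambda,z-c\rangle}\big].$$
The first term is a convex function of $\eta$ that vanishes at zero, so it is at most $\eta\,\mathbb E_Qg_c=\eta g_c(\bar w)$. Apply the Cauchy–Schwarz inequality and (F2) to the second term. Since $\|z-c\|\le h$ and $\eta h\le1$, the increase is at most
$$\eta g_z(\bar w)+\frac1n+\frac12\log Q(H). \tag{3}$$

The function $\ell_{\bar\lambda}-\ell_{\lambda^c}$ changes by at most $2h$ between $c$ and $z$. The choice of $m$ therefore ensures
$$m(z)\ge\ell_{\bar\lambda}(z),\qquad m(z)\ge\ell_{\lambda^c}(z)-4h.$$

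If $\bar\tau\ge\phi(\bar\lambda)$, then $g_z(\bar w)\le\ell_{\bar\lambda}(z)\le m(z)$, and we are done. Otherwise $\bar w\notin H$, so $\frac12\log Q(H)<-1/5$ by (F1). By Lemma 1,
$$g_z(\bar w)\le\ell_{\lambda^c}(c)+2h\le\ell_{\lambda^c}(z)+3h\le m(z)+7h.$$
Since $7h\eta=1/5$, the claim follows from (3). □

**Lemma 3.** *Let $\varepsilon\ge n^{-3/2}$. A successful run has $F(\bar z)\le v+3\varepsilon/4$, and a run can fail only if $v<F^*$.*

**Proof.** Consider one agent. Let $\lambda^*$ attain (1) at $\bar z$, and let $w^*=(\lambda^*,\phi(\lambda^*))$. The convex set $\Omega=\{w\in P_0:\tau\ge\phi(\lambda)\}$ satisfies every cut, and its volume is at least $\operatorname{vol}(P_0)/(2\rho+1)$.

The function $g_{\bar z}$ varies by at most $2\rho+3$ on $P_0$. Thus $g_{\bar z}\ge f(\bar z)-\varepsilon/4$ on the subset $(1-\gamma)w^*+\gamma\Omega$ of $\Omega$. Integrating over this subset shows that, at the end of the run,
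$$\log Z\ge\eta K\big(f(\bar z)-\varepsilon/4\big)+\log\operatorname{vol}(P_0)-\Gamma .$$
Initially $Z\le\operatorname{vol}(P_0)$. If $m_k$ is the report made when $z_k$ was accepted, Lemma 2 yields
$$f(\bar z)\le\frac1K\sum_{k=1}^Km_k(z_k)+\frac\varepsilon4+\frac{\Gamma}{\eta K}+\frac1{\eta n}\le\frac1K\sum_{k=1}^Km_k(z_k)+\frac{3\varepsilon}4 .$$
The function $\Psi$ is convex and monotone, and it commutes with adding a constant. The first claim now follows from Step 3.

If $v\ge F^*$, then a minimizer $x^*$ belongs to every set in Step 3, because $m^i\le f^i$. Each move of the center then decreases $\|c-x^*\|^2$ by more than $h^2$. This quantity is initially at most $1$, so the run does not fail. □

**Theorem 4.** *Let $n^{-3/2}\le\varepsilon\le1/2$. For either kind of agent, either choice of $\Psi$ and any $N$, the algorithm solves (2) to accuracy $\varepsilon$ in*
$$O\big(n\,\varepsilon^{-2/3}\log(\rho/\varepsilon)\log(1/\varepsilon)\big)$$
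*iterations.*

**Proof.** A run takes at most $1+K+(h^{-2}+1)(M+1)=O(n\varepsilon^{-2/3}\log(\rho/\varepsilon))$ iterations. An evaluation at $c=0$ gives a number $a$ with $a\le F(0)\le a+1$. Since $F$ is $1$-Lipschitz, $F^*\in[a-1,a+1]$.

Bisect this interval, raising the lower end after a failure and lowering the upper end after a success. By Lemma 3, the lower end never exceeds $F^*$, and we always hold a point whose value is at most the upper end plus $3\varepsilon/4$. After $O(\log(1/\varepsilon))$ runs, the interval has length at most $\varepsilon/4$. □

## 5. COMMUNICATION COST

When $\Psi$ is the mean, Step 3 depends only on $\sum_im^i$. The $n+1$ coefficients of this sum can be accumulated along a spanning tree. The root then sends back $z$ and a flag for its decision. This proves the following.

**Proposition 5.** *For the mean objective on a connected undirected network, Steps 2 and 3 together transmit at most $2(N-1)(n+1)$ scalars, and Step 1 transmits none.*

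An iteration thus has essentially the communication cost $2(N-1)n$ found by Terelius et al. (2011).

## 6. COMPARISON WITH A PRIMAL ALGORITHM

We first prove two lower bounds for private constraints, and then transfer them to private objectives. Throughout this section, $n$ is sufficiently large.

### 6.1 Deterministic Dual Algorithms

Let $J=\lfloor\lfloor n/3\rfloor/4\rfloor$.

**Theorem 6.** *Let $L$ be an integer with $1\le L\le10^{-3}n^{2/3}/\log^{4/3}n$. There is an $N\le n$ with the following property. For every deterministic dual algorithm with $LJ$ iterations, there are sets $X^1,\dots,X^N\subseteq\sqrt nB$, with a common point in $B$, and valid responses such that*
$$\max_i\operatorname{dist}(\hat x,X^i)\ge L^{-3/2}/23 .$$
*If $L\le\sqrt n/(4000\log^2n)$, the same bound holds for the mean distance.*

**Proof.** We construct the responses with a random procedure, and show that it works with positive probability. Define
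$$\zeta=10\sqrt{\frac{\log n}n},\qquad q=\Big\lceil\frac{4000L\log^2n}{\sqrt n}\Big\rceil,\qquad \theta=\frac1{2\sqrt{L+1}},\qquad \alpha=\frac1{2\sqrt{Lq}},\qquad \delta=\theta\sqrt J\,\zeta .$$
The bound on $L$ implies $Lq^2\le\lfloor n/3\rfloor$ and
$$2\theta\sqrt L\,\zeta^2\le\frac\theta{8L},\qquad \frac{5\delta\zeta\log n}q\le\frac\theta{8L},\qquad \frac{\delta\zeta}\alpha\le1,\qquad 2\zeta\le\frac\theta4. \tag{4}$$

If $\xi$ is uniform on the unit sphere of a subspace of dimension at least $n/7$, then
$$\mathbb Ee^{\langle a,\xi\rangle}\le e^{7\|a\|^2/(2n)}. \tag{7a}$$
Hence $\langle a,\xi\rangle>\zeta\|a\|$ has probability at most $n^{-7}$. By Jensen's inequality, (7a) also gives $\|\mathbb E[\xi\mid R]\|\le\zeta$ for every event $R$ of probability $n^{-4}$.

*Agents and scenarios.* Split $\mathbb R^n$ orthogonally as $E\oplus A\oplus Y$, with $\dim E=\dim Y=\lfloor n/3\rfloor$. There are $L$ *sources* and $Lq^2$ *gates* $i=(t,j,b)$. Here $t\le L$ is the layer, and $j,b\le q$. Fix orthonormal vectors $e_i\in A$, one for each gate.

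A scenario $\omega$ consists of the following independent data:

- a uniformly random orthonormal system $u_1,\dots,u_{L+1}$ in $E$;
- for each $(t,j)$, one uniformly *selected* gate $(t,j,b)$;
- a uniform number in $[0,1]$, used only to break ties.

Let $S_t$ be the set of the $q$ selected gates in layer $t$, and let $d_i(\omega)$ be the indicator that gate $i$ is selected. Put
$$x(\omega)=\theta\sum_{t=1}^{L+1}u_t+\alpha\sum_id_i(\omega)e_i\in B.$$

Draw a true scenario $\omega^*$, and divide the iterations into $L$ stages of length $J$. At the start of stage $s$, the procedure learns $u_s$ and $S_s$. Let $\mu_s$ be the law of the scenario given what has been learned. A gate in layer $t$ is *waiting* before stage $t$, and it is *working* in stage $t$ if it is selected. At all other times it is *done*. Sources are always done.

*Responses.* We maintain a set of live scenarios, initially all of them, and process the queries one at a time. Suppose that agent $i$ receives the price $p+y$ in stage $s$, where $p\in E\oplus A$ and $y\in Y$. Give each scenario the score
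$$\langle p,x(\omega)\rangle+\begin{cases}\delta\|y\|\,d_i(\omega)&\text{if $i$ is waiting,}\\0&\text{otherwise.}\end{cases}$$
Remove from the live set a subset $R$ with $\mu_s(R)=n^{-4}$ and the highest scores. Thus, for some $\kappa$, the scores on $R$ are at least $\kappa$, and the remaining live scores are at most $\kappa$. If the live set has measure less than $n^{-4}$, remove all of it and abort.

Create the *candidate* $r=\mathbb E_{\mu_s}[x(\omega)\mid R]+r_Y$, with $r_Y\in Y$ as follows.

- If $i$ is waiting, $r_Y=\delta\,\mathbb E_{\mu_s}[d_i\mid R]\,y/\|y\|$, or $0$ if $y=0$.
- If $i$ is working, $r_Y=\theta\sqrt J\,\xi$. Here $\xi$ is a uniformly random unit vector in $Y$, orthogonal to the agent's earlier vectors $\xi$ and to its prices in this stage, including the current one.
- If $i$ is done, $r_Y=0$.

In each case $\langle p+y,r\rangle\ge\kappa$. The response is the agent's best candidate so far for this price, and the earliest one in case of a tie.

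At the end, let $X^i$ be the convex hull of $x(\omega^*)$ and the candidates of agent $i$. These sets lie in $\sqrt nB$. For a selected gate $i$, let $y_i=-J^{-1/2}\sum\xi$, summed over its $J$ vectors $\xi$. This is a unit vector.

*A good outcome.* Given the history in stage $s$, the true scenario has law $\mu_s$. There are at most $n^3$ queries, so $\omega^*$ is removed with probability at most $1/n$. If it is never removed, the procedure does not abort.

For a candidate $r$ created in stage $s$, write its component in $E$ as $\theta(u_1+\dots+u_s)+e$. Then $e$ is orthogonal to $u_1,\dots,u_s$. Under $\mu_s$, the sum $u_{s+1}+\dots+u_{L+1}$ is uniform on a sphere of radius at most $\sqrt L$, so $\|e\|\le\theta\sqrt L\,\zeta$.

With probability $1-o(1)$, the following all hold.

- (a) If a selected gate $i$ received $p+y$ while waiting, then $\langle y,\xi\rangle\le\zeta\|y\|$ for each of its vectors $\xi$, and $\langle y,y_i\rangle\le\zeta\|y\|$.
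- (b) For every candidate from stage $s$ and every $t>s$, we have $|\langle u_t,e\rangle|\le\zeta\|e\|$.
- (c) Every candidate $r$ of a waiting gate in layer $t$ has $\sum_{i'\in S_t}\langle e_{i'},r\rangle\le5\alpha\log n$.
- (d) $\langle u_{L+1},\hat x\rangle\le\zeta\|\hat x\|$.

Indeed, (a), (b) and (d) consist of $O(n^4)$ events that are covered by (7a). For $y_i$, apply (7a) successively to its $J$ summands. In (c), the sum divided by $\alpha$ consists of $q$ conditionally independent variables in $[0,1]$, each with mean $1/q$. It exceeds $5\log n$ with probability at most $e^{e-1}n^{-5}$.

Fix an outcome in which (a)–(d) hold and $\omega^*$ is never removed.

*The responses are valid.* Consider a query $p+y$ with threshold $\kappa$. It suffices to show that $x(\omega^*)$ and all later candidates of the same agent have value at most $\kappa$ at this price. This is clear for $x(\omega^*)$, which remains live.

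A later candidate $r'$ is formed from a set $R'$ of scenarios with scores at most $\kappa$. If the agent was waiting at the query, then
$$\langle y,r'_Y\rangle\le\delta\|y\|\,\mathbb E[d_i\mid R'].$$
This follows from Cauchy–Schwarz if the agent is still waiting, from (a) if it is working, and from $r'_Y=0$ if it is done. If the agent was not waiting, then $\langle y,r'_Y\rangle=0$. In both cases $\langle p+y,r'\rangle\le\kappa$.

*The output is inaccurate.* For $i\in S_t$, define
$$\lambda_i=u_t-u_{t+1}+y_i+\frac{\delta\zeta}\alpha\Big(\frac1q\sum_{i'\in S_t}e_{i'}-e_i\Big).$$
By (4), $\|\lambda_i\|\le2$. We claim that $\langle\lambda_i,\cdot\rangle\le\theta/(4L)$ on $X^i$.

- At $x(\omega^*)$, and at candidates created when $i$ is done, the value is zero.
- At a working candidate, the component in $E$ contributes at most $\theta+\theta\sqrt L\zeta^2$, by (b). The component in $Y$ contributes $-\theta$, and the component in $A$ contributes zero.
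- At a waiting candidate $r$, put $\bar d=\langle e_i,r\rangle/\alpha$. By (b), (a) and (c), the components in $E$, $Y$ and $A$ contribute at most
$$2\theta\sqrt L\zeta^2,\qquad \delta\zeta\,\bar d,\qquad \frac{5\delta\zeta\log n}q-\delta\zeta\,\bar d .$$

The claim now follows from (4).

For source $t$, define $\lambda_t^0=-u_1/L-q^{-1}\sum_{i\in S_t}y_i$. It has norm at most $2$, and $\langle\lambda_t^0,\cdot\rangle=-\theta/L$ on the set $X_t^0$ of that source. The components in $A$ and $Y$ cancel in the sum
$$\sum_{t=1}^L\Big(\lambda_t^0+\frac1q\sum_{i\in S_t}\lambda_i\Big)=-u_{L+1}.$$

Suppose that $\|\hat x\|\le2$. Taking the inner product with $\hat x$ and using (d) and (4) gives
$$\sum_{t=1}^L\Big(\operatorname{dist}(\hat x,X_t^0)+\frac1q\sum_{i\in S_t}\operatorname{dist}(\hat x,X^i)\Big)\ge\frac12\Big(\theta-\frac\theta4-2\zeta\Big)\ge\frac\theta4 .$$
If $\|\hat x\|>2$, the left side is also at least $\theta/4$, since every $X_t^0$ lies in $B$.

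The weights on the left sum to $2L$, so some distance is at least $\theta/(8L)\ge L^{-3/2}/23$. Under the stronger bound on $L$ we have $q=1$, and the left side is the sum over all $N=2L$ agents. □

Taking $L=\lfloor(24\varepsilon)^{-2/3}\rfloor$ and comparing with Theorem 4 gives the optimal rate.

**Corollary 7.** *Consider private constraints with $\rho=\sqrt n$ and any number of agents. There is a constant $C$ such that the worst-case iteration complexity of (2), over deterministic dual algorithms, is between $\Omega(n\varepsilon^{-2/3})$ and $O(n\varepsilon^{-2/3}\log^2n)$*

- *for the maximum, when $Cn^{-1}\log^2n\le\varepsilon\le1/24$;*
- *for the mean, when $Cn^{-3/4}\log^3n\le\varepsilon\le1/24$.*

### 6.2 Randomized Dual Algorithms

The sets above depend on the queries, which is not possible against a randomized algorithm. We now draw them in advance.

**Theorem 8.** *There is an $N\le n$ with the following property. For every randomized dual algorithm with at most $n^{4/3}/1000$ iterations, there are sets $X^1,\dots,X^N\subseteq\sqrt nB$ with a common point, and a fixed valid response rule, such that*
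$$\mathbb P\Big(\max_i\operatorname{dist}(\hat x,X^i)\le1/n\Big)<1/100 .$$

**Proof.** Let $L=\lfloor n^{1/3}/40\rfloor$, let $q$ be a prime in $[48L,96L]$, and redefine $J=8\lfloor n/16\rfloor$. We allow $LJ/8\ge n^{4/3}/1000$ iterations. We use a random instance, so by averaging we may assume that the algorithm is deterministic.

*The sets.* A *label* is a polynomial over $\mathbb F_q$ of degree at most $3$. There are $q^4$ labels. Let $\chi(a)\in\{0,1\}^{q\times q}$ be the indicator of the graph of $a$. Distinct graphs share at most three points.

A *path* is a sequence of labels $\omega=(\omega_1,\dots,\omega_{L+1})$ with $\omega_1=0$. Put $x_\omega=(\chi(\omega_1),\dots,\chi(\omega_{L+1}))$. We work with points $(x,y)\in\mathbb R^{(L+1)q^2}\times\mathbb R^J$, a space of dimension at most $n$.

One agent has the known set $X^0=\operatorname{conv}\{(x_\omega,0)\}$. The others are indexed by $i=(t,j,b)$, with $t\le L$ and $j,b\in\mathbb F_q$. Such an agent is *responsible* for the labels $a$ with $a(j)=b$.

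Independently draw a uniform label $\pi_t(a)$ for each $(t,a)$, and uniform signs $\sigma_{i,a}\in\{\pm1\}^J$ for each $(i,a)$. The set $X^i$ is the convex hull of the points

- (I) $(x_\omega,0)$, where $i$ is not responsible for $\omega_t$;
- (II) $(x_\omega,\sigma_{i,\omega_t,l}\,e_l)$, where $i$ is responsible for $\omega_t$, and $e_l$ is a coordinate vector of $\mathbb R^J$;
- (III) $(x_\omega,0)$, where $i$ is responsible for $\omega_t$ and $\omega_{t+1}=\pi_t(\omega_t)$.

All these points lie in $\sqrt nB$. The *true path*, given by $a_1=0$ and $a_{t+1}=\pi_t(a_t)$, yields a point common to all the sets.

*An accurate output determines the true path.* Let $p_t(x)=q^{-1}\langle\chi(a_t),x_t\rangle$, where $x_t$ is block $t$ of $x$. At $x_\omega$, this equals $1$ if $\omega_t=a_t$, and otherwise lies in $[0,3/q]$. If $i=(t,j,b)$ is responsible for $a_t$, then
$$2p_t(x)-p_{t+1}(x)-x_{t,j,b}-\langle\sigma_{i,a_t},y\rangle\le6/q\quad\text{on }X^i. \tag{8a}$$

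To check this, first let $\omega_t=a_t$. The left side is then $0$ for type (III), and at most $0$ for type (II). If $\omega_t\ne a_t$, then $2p_t\le6/q$ and $p_{t+1}\ge0$. Moreover, $y\ne0$ occurs only with $x_{t,j,b}=1$, and then $|\langle\sigma_{i,a_t},y\rangle|=1$. This proves (8a). The linear form in (8a) has norm at most $\sqrt n$.

Suppose that $\hat x$ is within $1/n$ of every set, and let $(x',0)$ be its projection onto $X^0$. This point is within $2/n$ of every set. Average (8a) over the $q$ agents of layer $t$ that are responsible for $a_t$. The terms $x'_{t,j,b}$ average to $p_t(x')$, so
$$p_{t+1}(x')\ge p_t(x')-\frac6q-\frac2{\sqrt n}\ge p_t(x')-\frac1{4L}.$$
Since $p_1(x')=1$, we get $p_t(x')\ge3/4$ for all $t$. For any label $a\ne a_t$, the sum $p_t(x')+q^{-1}\langle\chi(a),x'_t\rangle$ is at most $1+3/q$. Hence $a_t$ is the unique maximizer of $\langle\chi(a),x'_t\rangle$.

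*Responses.* Given a price, the agent lists every point that could occur in (I)–(III), in decreasing order of value. Ties are broken by a fixed rule that places type (II) before type (III). It scans the list and returns the first point that is present, *inspecting* a sign or a label $\pi_t(a)$ whenever needed. We process the agents one at a time. The history is then determined by the inspected variables, and the other variables remain independent and uniform.

The scan has two properties.

- Each first inspection of a sign ends the scan with probability $1/2$.
- An agent inspects $\pi_t(a)$ only after inspecting all $J$ signs in $\sigma_{i,a}$. Indeed, for each $l$, one of the points $(x_\omega,\pm e_l)$ precedes $(x_\omega,0)$ in the list.

*The true path is found slowly.* Divide the iterations into $L$ windows of length $J/8$. If an agent inspects $J/2$ new signs in one window, then at most $J/8$ of $J/2$ fair coins have ended a scan. By Hoeffding's inequality, this has probability at most $e^{-J/16}$. The probability that it happens for some agent and some window is $o(1)$.

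Call a label $a$ *heavy* in layer $t$ once some agent $i$ of that layer has inspected $J/2$ of the signs in $\sigma_{i,a}$. As long as no agent has reached $J/2$ new signs in a window, each agent makes at most $L$ labels heavy. The heavy labels then form a fraction at most $Lq^2/q^4$ of each layer.

Let the *frontier* be the first $t$ for which $\pi_t(a_t)$ has not been inspected. When that variable is inspected, $a_{t+1}$ is uniform and independent of the past. Therefore, except with probability $L^2/q^2+o(1)$, no agent reaches $J/2$ new signs in a window, and no label revealed at the frontier is already heavy in its layer.

On this event, the frontier does not advance in the first window, and it advances by at most one in each later window. It is thus at most $L$ when the algorithm stops.

Whenever the final frontier $t$ is at most $L$, the label $a_{t+1}$ is uniform given the history. The output then identifies it with probability at most $q^{-4}$. The success probability is at most $L^2/q^2+q^{-4}+o(1)<1/100$. □

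### 6.3 The Gap between Primal and Dual Algorithms

A *primal algorithm* receives the value and a subgradient of each $f^i$ at a point of its choice. By (F3), it can minimize the mean of $1$-Lipschitz convex functions on $B$ in $O(n\log(1/\varepsilon))$ iterations. To compare the two classes on this problem, we turn constraints into objectives.

**Lemma 9.** *For every non-empty compact convex $X\subseteq\frac12B$, there is a convex, $1$-Lipschitz function $f$ on $B$ that vanishes on $X$ and satisfies $f\ge\operatorname{dist}(\cdot,X)/3$. A response for $f$ can be computed from one response for $X$.*

**Proof.** Let $\phi_X$ be the support function of $X$, and put
$$\phi(\lambda)=\max\{\phi_X(\lambda),\ \|\lambda\|-1/2\},\qquad f(x)=\sup_\lambda\ \langle\lambda,x\rangle-\phi(\lambda).$$
The domain of $f$ is $B$, and the subproblem of $f$ has the value $\phi$. A maximizer is the response for $X$ when the first term attains the maximum, and $\lambda/\|\lambda\|$ otherwise.

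For $\|\lambda\|\ge1$ we have $\phi(\lambda)=\|\lambda\|-1/2$. For $x\in B$, the supremum may therefore be restricted to $\lambda\in B$, so $f$ is $1$-Lipschitz. For $\|\lambda\|\le1/3$ we have $\phi=\phi_X$, which gives $f\ge\operatorname{dist}(\cdot,X)/3$. Finally, $\phi\ge\phi_X$ gives $f\le0$ on $X$. □

**Corollary 10.** *Consider minimizing the mean of at most $n$ convex, $1$-Lipschitz functions on $B\subset\mathbb R^n$ to accuracy $n^{-3}$. A deterministic primal algorithm needs $O(n\log n)$ iterations. In the worst case,*

- *every randomized dual algorithm with success probability at least $1/100$ needs $\Omega(n^{4/3})$ iterations;*
- *every deterministic dual algorithm needs $\Omega(n^{5/3}/\log^{4/3}n)$ iterations.*

**Proof.** Use Theorem 8, or Theorem 6 with the largest admissible $L$. In the latter case, $L^{-3/2}/23>1/n$. Scale the sets by $1/(2\sqrt n)$ and apply Lemma 9, which gives $F^*=0$. A point with accuracy $n^{-3}$ is within $3n^{-2}$ of every scaled set. After undoing the scaling, it is within $6n^{-3/2}<1/n$ of every set. □

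## 7. CONCLUSIONS

Coordination by prices can take polynomially more iterations than coordination by decisions, whatever the price update and even with randomization. In the accuracy ranges of Corollary 7, the deterministic cost of price coordination is $n\varepsilon^{-2/3}$, up to logarithms.

These are worst-case results, and the agents are used only through their subproblems. We have not bounded the arithmetic cost of the means that our algorithm computes. The exact exponent of $n$ at the accuracy of Corollary 10 also remains open. It lies between $5/3$ and $2$ for deterministic dual algorithms, and between $4/3$ and $2$ for randomized ones.
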